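\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}

\title{The Exact Robustness Radius of Linear Predictor Feedback for Distributed Input Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictor feedback is considered for a linear time-invariant plant with distributed input delay. Ponomarev proved that the loop remains stable when the Artstein kernels of the plant and of its model are close enough in $L^2$. We determine the largest admissible time-invariant mismatch, for any number of inputs, in every $L^p$ norm with $1\le p<\infty$, and for every decay rate below the nominal one. Errors in the matrices of the reduced system may be included. The radius is the value of a finite-dimensional minimization whose cost is in closed form for $p=2$. It can exceed Ponomarev's bound and the small-gain bound by arbitrarily large factors. For a stabilizable unstable plant without imaginary eigenvalues, we also find the best $L^2$ radius over all rational dynamic gains as the delay grows. The answer is asymptotically exact for one input and asymptotically within a factor $\sqrt2$ for several.
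\end{abstract}

\section{Notation}

The Euclidean norm of a vector and the spectral norm of a matrix are both denoted by $\|\cdot\|$. For a function $K$ with vector or matrix values, $\|K\|_p$ is the $L^p$ norm of $\|K(\cdot)\|$. Throughout, $1\le p<\infty$, $1/p+1/q=1$, and $h>0$ bounds the delays. For a stable transfer matrix, $\|G\|_\infty$ is its $H^\infty$ norm. We put $u_t(\theta)=u(t+\theta)$ for $\theta\in[-h,0)$, and
\[
\tilde K(s)=\int_{-h}^0K(\theta)e^{s\theta}\,d\theta,\qquad
g(s)=\int_{-h}^0e^{2s\theta}\,d\theta,\qquad
c(\omega)=\frac{|g(i\omega)|}{h}=|\sinc\omega h|,
\]
where $\sinc x=(\sin x)/x$. Also, $x_+=\max\{x,0\}$, $\inf\emptyset=\infty$, and $\delta_0$ is the unit mass at zero.

\section{Introduction}

\subsection{The problem}

The plant is
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+\int_{[-h,0]}d\beta(\theta)\,u(t+\theta),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^r.
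\end{equation}
The real matrix measure $d\beta$ is \emph{admissible}: it consists of finitely many atoms and a piecewise continuous density. Let
\[
Q(\theta)=\int_{[-h,\theta]}e^{A(\tau-\theta)}\,d\beta(\tau),\qquad B=Q(0),
\]
and define $\hat Q$ in the same way from an admissible model $(\hat A,\hat\beta)$. The predictor feedback of Manitius and Olbrot \cite{MO} built on this model is
\begin{equation}\label{control}
u(t)=F\Big(x(t)+\int_{-h}^0\hat Q(\theta)u(t+\theta)\,d\theta\Big).
\end{equation}
In Artstein's variable \cite{Ar}, $y(t)=x(t)+\int_{-h}^0Q(\theta)u(t+\theta)\,d\theta$, the loop reads
\begin{equation}\label{loop}
\dot y(t)=Ay(t)+Bu(t),\qquad
u(t)=F\Big(y(t)+\int_{-h}^0K(\theta)u(t+\theta)\,d\theta\Big),\qquad K=\hat Q-Q.
\end{equation}

Ponomarev \cite[Theorem 1]{Po} proved the following. Let $A+BF$ be Hurwitz, choose positive definite $W'$ and $W''$, and solve $(A+BF)^TV+V(A+BF)=-W'-2F^TW''F$. Then the loop is exponentially stable if $\|K\|_2<\rho_{\rm P}$, where $\rho_{\rm P}$ is the positive root of $k_2\rho^2+k_1\rho=k_0$ and
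\begin{equation}\label{pon}
k_0=\frac{\lambda_{\min}(W')}{\lambda_{\max}(V)},\quad
k_1=\frac{\|VBF\|}{\min\{\lambda_{\min}(V),e^{-k_0h}\lambda_{\min}(W'')\}},\quad
k_2=\frac{2\lambda_{\max}(W'')\|F\|^2}{e^{-k_0h}\lambda_{\min}(W'')}.
\end{equation}
This leaves three questions:
\begin{itemize}
\item What is the largest number that can replace $\rho_{\rm P}$?
\item The hypothesis and the constants involve the unknown $A$ and $B$. What is the exact margin in terms of the model alone?
\item How large can the margin be made by the choice of the gain?
\end{itemize}

\subsection{Previous results overview}

For \emph{one discrete delay}, a constant delay error can be analyzed exactly in the frequency domain \cite{MN,KK}. Sufficient conditions are given in \cite{Kr} for constant errors and in \cite{KK,LPS} for time-varying ones.

For \emph{distributed delays}, Lyapunov--Krasovskii functionals give nominal stability \cite{BK}, robustness to disturbances \cite{MNK}, and the bound $\rho_{\rm P}$. Related robustness conditions appear in \cite{LZL,MKL}. Errors in a predictor kernel can also be treated by an $H^\infty$ small-gain argument, cf.\ \cite{Mi}. For retarded systems, Scholl \cite{Sc} recently constructed functionals that reach the small-gain bound. Such bounds do not use the fact that the mismatch is real.

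Exact margins are the subject of the theory of \emph{stability radii} \cite{HP}. Complex radii of delay systems are computed in \cite{MGWN}. The real radius for one matrix in the spectral norm is due to Qiu et al.\ \cite{Qiu}, with extensions to delay equations and matrix polynomials in \cite{HD,GSV}. Finitely many real blocks in the Frobenius norm are treated numerically in \cite{AM}. The norm $\|K\|_2$ integrates the spectral norms of a continuum of real matrices, and I know of no published exact radius for it with several inputs. Example 3 shows that the formula of \cite{Qiu} does not give it. Finally, Glover \cite{Gl} found the best controller against additive $H^\infty$ uncertainty, a result that we use for the third question.

\subsection{Summary of the note}

Section III computes the least norm of a real kernel that maps a given complex signal to a given complex vector (Lemmas \ref{L1}--\ref{L3}).

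Section IV contains the \emph{main result}, Theorem \ref{T1}, which answers the first two questions for time-invariant mismatch. Corollary \ref{C1} evaluates the radius for one input and for LQ-optimal gains, and three examples compare it with the earlier bounds. Theorem \ref{T2} treats the third question for long delays and unstable $A$ without imaginary eigenvalues. Corollary \ref{C2} concerns one discrete delay.

\section{Minimal real kernels}

To a complex vector $v$ we attach
\[
\sigma(v)=(\sigma_0,\sigma_1,\sigma_2)=\Big(\|v\|^2,\ v^Tv,\ \sqrt{\|v\|^4-|v^Tv|^2}\Big)\in\mathbb R\times\mathbb C\times\mathbb R.
\]
These are analogues of the Stokes parameters of optics. We write $\xi\cdot\sigma=\xi_0\sigma_0+\re(\bar\xi_1\sigma_1)+\xi_2\sigma_2$ and introduce the hemisphere
\[
\mathcal H=\{(1,\xi_1,\xi_2):\ |\xi_1|^2+\xi_2^2=1,\ \xi_2\ge0\}.
\]
The first lemma is a form of the known formula for the fidelity of two $2\times2$ matrices \cite{Jo}.

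\begin{lemma}\label{L1}
Let $f\in\mathbb C^n$ and $v\in\mathbb C^l$. The maximum of $\re f^*Kv$ over real matrices with $\|K\|\le1$ is $\big(\frac12\sigma(f)\cdot\sigma(v)\big)^{1/2}$. If $l=n$, it is attained at an orthogonal matrix.
\end{lemma}

\begin{IEEEproof}
Put $M_v=[\re v,\ \im v]$ and $Z=M_fM_v^T$. Then $\re f^*Kv=\tr K^TZ$. The maximum is the sum of the singular values of $Z$, and for $l=n$ an orthogonal polar factor attains it. As $Z$ has rank at most two, the square of this sum is
\[
\tr(M_f^TM_fM_v^TM_v)+2\sqrt{\det(M_f^TM_f)\det(M_v^TM_v)}.
\]
Now substitute
\[
M_v^TM_v=\frac12\begin{pmatrix}\sigma_0+\re\sigma_1&\im\sigma_1\\ \im\sigma_1&\sigma_0-\re\sigma_1\end{pmatrix},\qquad
\det(M_v^TM_v)=\frac{\sigma_2^2}{4},
\]
where $\sigma=\sigma(v)$, and likewise for $f$.
\end{IEEEproof}

Let $(\Theta,\mu)$ be a finite measure space, let $v:\Theta\to\mathbb C^l$ be bounded and measurable, and let $w\in\mathbb C^n$. Define
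\[
N_p(v;w)=\inf\Big\{\|K\|_p:\ K\in L^p(\Theta,\mathbb R^{n\times l}),\ \int Kv\,d\mu=w\Big\}.
\]

\begin{lemma}\label{L2}
\begin{equation}\label{Np}
N_p(v;w)^2=\inf\Big\{\lambda\ge0:\ \xi\cdot\sigma(w)\le\lambda\,\big\|(\xi\cdot\sigma(v))^{1/2}\big\|_q^2\ \text{ for all }\xi\in\mathcal H\Big\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Appending a zero to $w$ changes neither side, so let $n\ge2$. The function $N_p(v;\cdot)$ is the gauge of the bounded symmetric convex set $\{\int Kv\,d\mu:\|K\|_p\le1\}\subset\mathbb C^n\simeq\mathbb R^{2n}$. By Lemma \ref{L1} and $L^p$ duality, its support function is
\[
\psi(f)=\big\|\big(\tfrac12\sigma(f)\cdot\sigma(v)\big)^{1/2}\big\|_q.
\]
The origin lies in the relative interior of the set, so the set and its closure have the same gauge. Hence $N_p(v;w)^2\le\lambda$ if and only if $\re f^*w\le\sqrt\lambda\,\psi(f)$ for all unit $f$.

Real orthogonal maps preserve $\sigma(f)$, and therefore $\psi(f)$. By Lemma \ref{L1}, maximizing over them replaces $\re f^*w$ by $(\frac12\sigma(f)\cdot\sigma(w))^{1/2}$. Finally, $\sigma$ maps the unit sphere onto $\mathcal H$, as the vectors $e^{i\phi}(\cos\vartheta,i\sin\vartheta,0,\dots,0)^T$ show.
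\end{IEEEproof}

For $p=2$ the variable $\xi$ can be eliminated.

\begin{lemma}\label{L3}
Let $\Sigma=\int\sigma(v)\,d\mu$ and $\sigma=\sigma(w)$. Then $N_2(v;w)^2$ equals $\Phi(\Sigma,\sigma)$, the infimum of the $\lambda\ge0$ that satisfy
\begin{equation}\label{cone}
\lambda\Sigma_0-\sigma_0\ge\sqrt{|\lambda\Sigma_1-\sigma_1|^2+(\sigma_2-\lambda\Sigma_2)_+^2}.
\end{equation}
Put $d=\Sigma_0^2-|\Sigma_1|^2$ and $m=\Sigma_0\sigma_0-\re(\bar\Sigma_1\sigma_1)$. If $d>0$, then
\begin{equation}\label{Phi}
\Phi(\Sigma,\sigma)=
\begin{cases}
\lambda_0,&\text{if }\lambda_0\Sigma_2\ge\sigma_2,\\[1mm]
\dfrac{2(m-\Sigma_2\sigma_2)}{d-\Sigma_2^2},&\text{otherwise,}
\end{cases}
\qquad\text{where }\lambda_0=\frac{m+\sqrt{m^2-d\sigma_2^2}}{d}.
\end{equation}
If $d=0$, then $\Phi(\Sigma,\sigma)=\inf\{\lambda\ge0:\sigma=\lambda\Sigma\}$.
\end{lemma}

\begin{IEEEproof}
For $q=2$, the condition in \eqref{Np} says that $\xi\cdot(\lambda\Sigma-\sigma)\ge0$ on $\mathcal H$. Minimizing over $\xi$ gives \eqref{cone}. Note that $m\ge0$, and that $d\ge\Sigma_2^2$ by the triangle inequality.

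Let $d>0$. The function $\lambda\Sigma_0-\sigma_0-|\lambda\Sigma_1-\sigma_1|$ is nonpositive at $\lambda=0$ and increases strictly to infinity. Its zero is a root of $d\lambda^2-2m\lambda+\sigma_2^2$, and this quadratic is positive to the right of it. So the zero is $\lambda_0$, and $d\lambda_0^2\ge\sigma_2^2$. If $\lambda_0\Sigma_2\ge\sigma_2$, then $\lambda_0$ is the least solution of \eqref{cone}.

Otherwise $d>\Sigma_2^2$, and \eqref{cone} fails for $\lambda\le\lambda_0$. It holds at $\lambda=\sigma_2/\Sigma_2$, or for large $\lambda$ if $\Sigma_2=0$. The least solution is therefore positive, satisfies $\lambda\Sigma_2\le\sigma_2$, and gives equality in \eqref{cone}. Squaring yields $(d-\Sigma_2^2)\lambda^2=2(m-\Sigma_2\sigma_2)\lambda$.

Let $d=0$, so that $\Sigma_2=0$. Then \eqref{cone} implies
\[
\lambda|\Sigma_1|\ge|\lambda\Sigma_1-\sigma_1|+\sigma_0\ge|\lambda\Sigma_1-\sigma_1|+|\sigma_1|\ge\lambda|\Sigma_1|.
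\]
Equality holds throughout, whence $\sigma=\lambda'\Sigma$ for some $\lambda'\in[0,\lambda]$. Conversely, such a $\lambda'$ solves \eqref{cone}.
\end{IEEEproof}

Without its last term, \eqref{cone} has the form of the known criterion for a single real matrix \cite{BRQ}. The last term accounts for taking the spectral norm at each point separately.

\section{Robustness analysis}

\subsection{General result}

Fix a reference pair $(A_0,B_0)$ and weights $a,b\ge0$. A \emph{mismatch} is a real triple $E=(X,Y,K)$ with $K\in L^p([-h,0],\mathbb R^{n\times r})$. It determines a loop \eqref{loop} and has a size, given by
\[
A=A_0+aX,\qquad B=B_0+bY,\qquad \|E\|_p^p=\|X\|^p+\|Y\|^p+\|K\|_p^p.
\]
We have two settings in mind.
\begin{itemize}
\item \emph{Plant-centered.} The plant is fixed and the model varies. Here $(A_0,B_0)=(A,B)$, $a=b=0$ and $X=Y=0$. For $p=2$ this is the setting of \cite{Po}.
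\item \emph{Model-centered.} The model is fixed and the plant varies. Here $(A_0,B_0)=(\hat A,\hat Q(0))$. Nothing is assumed about $A+BF$.
\end{itemize}
We call $s$ a \emph{root} of $E$ if the matrix
\[
T_E(s)=\begin{pmatrix}sI-A&-B\\-F&I-F\tilde K(s)\end{pmatrix}
\]
is singular. The Schur complement of its first block is $I-FR_E(s)$, where
\[
R_E(s)=\tilde K(s)+(sI-A)^{-1}B.
\]
By the Riemann--Lebesgue lemma, $R_E(s)\to0$ as $|s|\to\infty$ in any half-plane $\re s\ge-\gamma$. Such a half-plane thus contains finitely many roots, and $T_E^{-1}$ is bounded in it for large $|s|$.

For $s\in\mathbb C$ and $y,w\in\mathbb C^n$, put
\begin{gather*}
u=F(y+w),\qquad z=(sI-A_0)y-B_0u,\\
J_p(s,y,w)=N_p\big((ay,bu);z\big)^p+N_p\big(\theta\mapsto e^{s\theta}u;\,w\big)^p.
\end{gather*}
In the first term, $\Theta$ consists of two points of unit mass, and the shorter of $ay$, $bu$ is padded with zeros. In the second, $\Theta=[-h,0]$. Both terms are given by \eqref{Np}. For $p=2$,
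\begin{equation}\label{J2}
J_2=\Phi\big(a^2\sigma(y)+b^2\sigma(u),\,\sigma(z)\big)
+\Phi\Big(\big(g(\re s)\sigma_0(u),\,g(s)\sigma_1(u),\,g(\re s)\sigma_2(u)\big),\,\sigma(w)\Big).
\end{equation}

The next lemma is the usual reduction of a stability radius to a mapping problem \cite{HP}.

\begin{lemma}\label{L4}
The infimum of $\|E\|_p^p$ over the mismatches with root $s$ equals the infimum of $J_p(s,y,w)$ over $\|y\|^2+\|w\|^2=1$.
\end{lemma}

\begin{IEEEproof}
Let $(y,u)\ne0$ lie in the kernel of $T_E(s)$, and put $w=\tilde K(s)u$. Then $u=F(y+w)$, so $(y,w)\ne0$, and
\[
aXy+bYu=z,\qquad \tilde K(s)u=w.
\]
Conversely, suppose that these two equations hold for some $(y,w)\ne0$ and $u=F(y+w)$. Then $(y,u)$ lies in the kernel, and it is nonzero because $u=0$ forces $w=0$. The first equation involves only $(X,Y)$ and the second only $K$, so the two parts of $E$ can be minimized separately.
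\end{IEEEproof}

\begin{lemma}\label{L5}
Let $\gamma>0$, and let $E$ have no root with $\re s\ge-\gamma$. Then the solutions of \eqref{loop} with $u_0\in L^2$ satisfy
\[
\|y(t)\|+\|u_t\|_2\le Ce^{-\gamma t}\big(\|y(0)\|+\|u_0\|_2\big).
\]
The constant $C$ depends on $E$ only through upper bounds for $\|E\|_p$ and $\Lambda=\sup_{\re s=-\gamma}\|T_E(s)^{-1}\|$.
\end{lemma}

\begin{IEEEproof}
The loop is a linear Volterra system of convolution type, so its solution is unique and Laplace transformable. Put $y_*(t)=e^{-(\gamma+1)t}y(0)$. Let $f_0(t)=\int_{-h}^{-t}K(\theta)u_0(t+\theta)\,d\theta$ for $0\le t\le h$, and $f_0(t)=0$ for $t>h$. Young's inequality gives $\|f_0\|_2\le\|K\|_1\|u_0\|_2$. With $\mathcal L$ denoting the Laplace transform on $t\ge0$,
\[
T_E\,\mathcal L\binom{y-y_*}{u}=\mathcal Lf,\qquad
f=\binom{(A+(\gamma+1)I)y_*}{F(y_*+f_0)}.
\]
The matrix $T_E^{-1}$ is analytic and bounded for $\re s\ge-\gamma$. By the Paley--Wiener and Plancherel theorems,
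\[
\|e^{\gamma t}(y-y_*,u)\|_{L^2(0,\infty)}\le\Lambda\|e^{\gamma t}f\|_{L^2(0,\infty)}.
\]
This gives the estimate for $\|u_t\|_2$. By \eqref{loop}, it also bounds $e^{\gamma t}y$ and its derivative in $L^2$, and hence $e^{\gamma t}y$ uniformly.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{T1}
Let $1\le p<\infty$ and $\alpha\ge0$, and let $A_0+B_0F+\alpha I$ be Hurwitz. Define
\begin{equation}\label{rho}
\rho_p(\alpha)=\inf_{\omega\ge0}\ \inf_{\|y\|^2+\|w\|^2=1}J_p(-\alpha+i\omega,y,w)^{1/p}.
\end{equation}
Then $\rho_p(\alpha)>0$, and the following hold in both settings.
\begin{enumerate}
\item[(i)] For each $\eta<\rho_p(\alpha)$ there are $\gamma>\alpha$ and $C$ such that every loop \eqref{plant}, \eqref{control} with $\|E\|_p\le\eta$ satisfies
\[
\|x(t)\|+\|u_t\|_2\le C(1+\|Q\|_2)^2e^{-\gamma t}\big(\|x(0)\|+\|u_0\|_2\big).
\]
\item[(ii)] For each $\eta>\rho_p(\alpha)$ there is an admissible model (in the plant-centered setting) or an admissible plant (in the model-centered setting) with $\|E\|_p<\eta$ for which the loop has a nonzero solution with $e^{\alpha t}(x(t),u(t))$ periodic.
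\end{enumerate}
In particular, the plant-centered $\rho_2(0)$, given by \eqref{Phi}, \eqref{J2} and \eqref{rho}, is the largest number that can replace $\rho_{\rm P}$.
\end{theorem}

\begin{IEEEproof}
Let $\Gamma$ be the line $\re s=-\alpha$. Roots come in conjugate pairs, so Lemma \ref{L4} gives
\begin{equation}\label{dist}
\rho_p(\alpha)=\inf\{\|E\|_p:\ E\text{ has a root on }\Gamma\}.
\end{equation}
On $\Gamma$, the matrix $T_0^{-1}$ is bounded and $\|T_E-T_0\|\le\mathrm{const}\cdot\|E\|_p$. Hence $\rho_p(\alpha)>0$.

\emph{Step 1: location of the roots.} Let $\|E\|_p\le\eta<\rho_p(\alpha)$ and $\kappa\in[0,1]$. By \eqref{dist}, the entire function $\det T_{\kappa E}$ has no zero on $\Gamma$. Moreover, $s^{-n}\det T_{\kappa E}(s)\to1$ as $|s|\to\infty$ in $\re s\ge-\alpha$, uniformly in $\kappa$. By the argument principle, the number of zeros in this half-plane does not depend on $\kappa$. It is zero, because $\det T_0(s)=\det(sI-A_0-B_0F)$.

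\emph{Step 2: a uniform bound.} We claim that $T_E(s)^{-1}$ is bounded over $\|E\|_p\le\eta$ and $s\in\Gamma$. Suppose that its norm tends to infinity along sequences $E_j$ and $s_j=-\alpha+i\omega_j$. We shall find real $E_j^\circ\to0$ such that $E_j+E_j^\circ$ has a root on $\Gamma$, which contradicts \eqref{dist}. We pass to subsequences freely.

Suppose first that $s_j\to s$. The derivative $\partial_sT_E$ is bounded uniformly for $\|E\|_p\le\eta$ and $\re s\ge-\alpha-1$. So we may assume that $T_{E_j}(s)$ tends to a singular matrix $T_\infty$. The real-linear map $E\mapsto T_E(s)-T_0(s)$ has finite-dimensional range. This range is closed, and the map has a bounded right inverse on it. Hence $T_{E_j+E_j^\circ}(s)=T_\infty$ for some $E_j^\circ\to0$.

Suppose now that $|\omega_j|\to\infty$. We may assume that the bounded sequence $R_j=R_{E_j}(s_j)$ has a limit $R_\infty$. By the block inversion formula, $I-FR_\infty$ is singular. We look for $E_j^\circ=(0,0,K_j^\circ)$ with
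\[
K_j^\circ(\theta)=e^{\alpha\theta}(U_j\cos\omega_j\theta+V_j\sin\omega_j\theta),\qquad
\tilde K_j^\circ(s_j)=R_\infty-R_j.
\]
Entry by entry, this is a real $2\times2$ linear system for $U_j$ and $V_j$. Its matrix is the Gram matrix of $\cos\omega_j\theta$ and $\sin\omega_j\theta$ on $[-h,0]$, which tends to $(h/2)I$. So a solution exists for large $j$, and $K_j^\circ\to0$. Then $s_j$ is a root of $E_j+E_j^\circ$. The claim follows.

\emph{Step 3: proof of (i).} By the bound on $\partial_sT_E$ and a Neumann series, the uniform bound of Step 2 extends to a strip $-\gamma\le\re s\le-\alpha$ with $\gamma>\alpha$. Apply Lemma \ref{L5} and use $\|x(t)-y(t)\|\le\|Q\|_2\|u_t\|_2$.

\emph{Step 4: proof of (ii).} By \eqref{dist}, some $E$ with $\|E\|_p<\eta$ has a root $s\in\Gamma$. Smooth kernels with compact support in $(-h,0)$ are dense in $L^p$. The continuous map $K\mapsto\tilde K(s)$ has finite rank, so it has the same range on these kernels as on $L^p$. We can therefore approximate $K$ by such a kernel and restore $\tilde K(s)$ by a small correction of the same kind. So assume that $K$ is smooth and compactly supported in $(-h,0)$.

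The kernel $Q$ is the unique right-continuous solution of $dQ=d\beta-AQ\,d\theta$ that vanishes to the left of $-h$, and similarly for $\hat Q$. In the plant-centered setting take
\[
\hat A=A,\qquad d\hat\beta=d\beta+(K'+AK)\,d\theta.
\]
Then $\hat Q=Q+K$. In the model-centered setting take
\[
A=\hat A+aX,\qquad d\beta=d\hat\beta+(aX\hat Q-K'-AK)\,d\theta+bY\delta_0.
\]
Then $Q=\hat Q-K$ on $[-h,0)$ and $Q(0)=\hat Q(0)+bY$. Both measures are admissible and realize $E$. A nonzero vector $(y,u)$ in the kernel of $T_E(s)$ gives the solution $e^{st}(y,u)$ of \eqref{loop}. Its real or imaginary part, written in the original variables, is the required solution.
\end{IEEEproof}

\emph{Remark:} The radius and its trade-off with the decay rate are exact. The overshoot constant $C$ is uniform over the ball but, unlike the one in \cite{Po}, it is not explicit. The minimization in \eqref{rho} need not be convex.

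\subsection{Explicit values and comparison}

From now on the setting is plant-centered, $\alpha=0$, and $\rho_p=\rho_p(0)$. Put
\[
P(s)=(sI-A)^{-1}B,\qquad G=(I-FP)^{-1}F.
\]
Then $\det T_E=\det T_0\,\det(I-\tilde KG)$, so that
\begin{equation}\label{rhoG}
\rho_p=\inf_{\omega\ge0}\ \inf_{\|w\|=1}N_p\big(\theta\mapsto e^{i\omega\theta}G(i\omega)w;\,w\big).
\end{equation}

We also allow a \emph{dynamic gain}: $F$ in \eqref{control} is replaced by a minimal realization of a proper real rational matrix $F(s)$ that stabilizes $\dot y=Ay+Bu$. This amounts to a constant gain for the plant augmented by integrators, with $K$ padded by zeros. The determinant identity persists. Steps 1 and 4 and Lemma \ref{L5} then show that \eqref{rhoG} is again the exact radius of exponential stability.

\begin{lemma}\label{L6}
For every stabilizing constant or dynamic gain,
\begin{equation}\label{sg}
\rho_p\ge\frac{1}{h^{1/q}\|G\|_\infty}
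\end{equation}
and
\begin{equation}\label{up}
\frac{2}{h\rho_2^2}\ge\sup_\omega\,(1-c(\omega))\|G(i\omega)\|^2.
\end{equation}
If $r=1$, then also
\begin{equation}\label{low}
\frac{2}{h\rho_2^2}\le\sup_\omega\,(1+c(\omega))\|G(i\omega)\|^2.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Inequality \eqref{sg} is the standard small-gain bound. It follows from $\|\tilde K(i\omega)\|\le h^{1/q}\|K\|_p$.

For \eqref{up}, choose a unit $w$ such that $u=G(i\omega)w$ has norm $\|G(i\omega)\|$, and let $\Sigma=\int_{-h}^0\sigma(e^{i\omega\theta}u)\,d\theta$. For $\xi\in\mathcal H$ we have $\xi\cdot\Sigma\ge h(1-c)\|u\|^2$ and $\xi\cdot\sigma(w)\le2$. Now use \eqref{Np}.

If $r=1$ and $i\omega$ is a root, then
\[
1=\int_{-h}^0\re\big(G(i\omega)e^{i\omega\theta}\big)K(\theta)\,d\theta.
\]
The first factor of the integrand has squared $L^2$ norm at most $\frac h2(1+c)\|G(i\omega)\|^2$. The Cauchy--Schwarz inequality gives \eqref{low}.
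\end{IEEEproof}

\begin{corollary}\label{C1}
Let $F\ne0$ be constant and let $A+BF$ be Hurwitz.
\begin{enumerate}
\item[(a)] If $r=1$ and $\zeta(\omega)=e^{i\omega h/2}(1-FP(i\omega))$, then
\[
\rho_2^2=\frac{2}{h\|F\|^2}\,\inf_{\omega\ge0}\left[\frac{(\re\zeta(\omega))^2}{1+\sinc\omega h}+\frac{(\im\zeta(\omega))^2}{1-\sinc\omega h}\right].
\]
Poles of $\zeta$ are skipped, and the second fraction is omitted at $\omega=0$.
\item[(b)] For any $r$, we have $\rho_2\le\sqrt{2/h}\,/\|F\|$ and $\rho_1\le1/\|F\|$. If $F$ is an LQ-optimal gain for $(A,B)$ with unit input weight, then $\rho_1=1/\|F\|$ for every $h$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
(a) The point $i\omega$ is a root exactly when the scalar kernel $k=FK$ satisfies $\int_{-h}^0k(\theta)e^{i\omega(\theta+h/2)}\,d\theta=\zeta(\omega)$. For a given $k$, the least value of $\|K\|_2$ is $\|k\|_2/\|F\|$, attained at $K=F^Tk/\|F\|^2$. Apply Lemma \ref{L3} with $\Sigma=h(1,\sinc\omega h,0)$ and $\sigma=(|\zeta|^2,\zeta^2,0)$.

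(b) The first inequality is the limit $\omega\to\infty$ in \eqref{up}. For the second, a top pair of singular vectors of $F$ gives a real matrix $R$ with $\|R\|=1/\|F\|$ and $I-FR$ singular. Let $K=\omega^2R$ on $[-\omega^{-2},0]$ and $K=0$ elsewhere. Then $\|K\|_1=1/\|F\|$, and $R_E(i\omega)\to R$ as $\omega\to\infty$. Since $(I-FR_E)^{-1}$ is a block of $T_E^{-1}$, Step 2 excludes $\rho_1>1/\|F\|$.

An LQ-optimal gain with unit input weight satisfies Kalman's inequality $\|(I-FP)^{-1}\|_\infty\le1$, see \cite{ZDG}. So \eqref{sg} gives $\rho_1\ge1/\|F\|$.
\end{IEEEproof}

Part (a) is of the same type as the classical formulas for real radii with rank-one structure \cite{HP}.

\emph{Example 1 (Ponomarev's bound).} Fix $A$, $B$, $F$ with $G$ nonconstant, and let $h$ grow. Put
\[
Z=BF,\qquad V_0=\int_0^\infty e^{(A+Z)^Tt}F^TFe^{(A+Z)t}\,dt.
\]
Since $G=F+F(sI-A-Z)^{-1}Z$, we have $Z^TV_0Z\ne0$. In \eqref{pon}, $V\ge2\lambda_{\min}(W'')V_0$ and $\|Z\|\|VZ\|\ge\|Z^TVZ\|$. Hence $k_1\ge2e^{k_0h}\|Z^TV_0Z\|/\|Z\|$. For every choice of $W'$ and $W''$, therefore,
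\begin{equation}\label{ponup}
\rho_{\rm P}\le\frac{k_0}{k_1}\le\frac{\|Z\|}{2eh\,\|Z^TV_0Z\|}.
\end{equation}
So $\rho_{\rm P}=O(1/h)$, whereas $\rho_2$ has exact order $h^{-1/2}$ by \eqref{sg} and Corollary \ref{C1}(b).

\emph{Example 2 (the small-gain bound).} Let
\[
A=\begin{pmatrix}0&1\\0&-\epsilon\end{pmatrix},\qquad B=\binom01,\qquad F=(-1,\ 0),\qquad 0<h<\epsilon/2.
\]
Then $\ell=1-FP=1+1/(s^2+\epsilon s)$ and $G=F/\ell$. As $\|G(i)\|\ge1/\epsilon$, the bound \eqref{sg} for $p=2$ is at most $\epsilon/\sqrt h$.

Suppose that $\sqrt h\|K\|_2\le\frac12$ and that $i\omega$ is a root. Then $\omega\ne0$, and $\ell(i\omega)=F\tilde K(i\omega)$ has modulus at most $\frac12$. Hence
\[
\epsilon|\omega|/4\le\epsilon|\omega|\,|\ell(i\omega)-1|^2=|\im\ell(i\omega)|\le|\omega|h\|K\|_1\le|\omega|h/2,
\]
a contradiction. Thus $\rho_2\ge1/(2\sqrt h)$, which is at least $1/(2\epsilon)$ times the small-gain bound.

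\emph{Example 3 (the one-block real radius).} The formula of \cite{Qiu} applies if $K$ is measured as a single operator from $L^2$ to $\mathbb R^n$. This gives a radius $\rho_{\rm op}\le\rho_2$, and the inequality can be strict. Let $A=0$, $B=\operatorname{diag}(1,3)$ and $F=-B^{-1}$, so that $G=\frac{s}{s+1}F$.

Take $w=(1,i)^T/\sqrt2$, $u=G(i\omega)w$, and $\omega h$ a positive multiple of $\pi$. The real and imaginary parts of $e^{i\omega\theta}u$ are orthogonal in $L^2$ and have equal norms, and the same is true of $w$. So a real operator of squared norm $1/(h\|u\|^2)$ maps the former to the latter. Letting $\omega\to\infty$ gives $\rho_{\rm op}^2\le9/(5h)$.

Now let $w$ be any unit vector and $\chi=|w^Tw|$. The matrix $M_wM_w^T$ has eigenvalues $(1\pm\chi)/2$, so $\|Fw\|^2\le(5+4\chi)/9$. Also $\sigma_2(Fw)=\sigma_2(w)/3$. Suppose that $\lambda$ solves \eqref{cone} for $v=e^{i\omega\theta}G(i\omega)w$, and put $\tau=\lambda h(1+c)\omega^2/(1+\omega^2)$. Since $|\Sigma_1|\le c\Sigma_0$, the triangle inequality gives
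\[
\tau(5+4\chi)/9-1\ge\sqrt{\chi^2+(1-\chi^2)(1-\tau/3)_+^2}.
\]
If $\tau<2$, this implies $(1+8\chi)/9>\sqrt{(1+8\chi^2)/9}$, contrary to Jensen's inequality. So $2\le\tau\le\lambda(h+\frac12)$, where we used $c\le1/(|\omega|h)$. Hence $\rho_2^2\ge2/(h+\frac12)$, and $\rho_2>\rho_{\rm op}$ for $h\ge5$.

\subsection{The best gain}

Let $(A,B)$ be stabilizable, and let $\mathcal G$ be the set of matrices $G$ produced by stabilizing dynamic gains. We use two known facts.
\begin{itemize}
\item A proper real rational $G$ belongs to $\mathcal G$ if and only if $G$, $PG$, $GP$ and $P+PGP$ are stable. The gain is then $F=G(I+PG)^{-1}$. This is the standard test for internal stability \cite{ZDG}.
\item Suppose that $A$ has no imaginary eigenvalues and is not Hurwitz. Let $P_u$ be the antistable part of $P$, and let $\varsigma>0$ be the smallest Hankel singular value of $P_u(-s)$. Then $\inf_{G\in\mathcal G}\|G\|_\infty=1/\varsigma$ \cite{Gl}.
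\end{itemize}

\begin{theorem}\label{T2}
Let $(A,B)$ be stabilizable, and let $A$ have no imaginary eigenvalues and not be Hurwitz. Suppose that $\varepsilon=(\|A^{-1}\|/h)^{1/2}\le\frac13$. Then the supremum $\rho_*$ of $\rho_2$ over all stabilizing dynamic gains satisfies
\[
\frac{\varsigma}{\sqrt h}\le\rho_*\le(1+\varepsilon)^{3/2}\,\varsigma\sqrt{\frac2h}.
\]
If $r=1$, then also $\rho_*\ge(1+\varepsilon)^{-3/2}\,\varsigma\sqrt{2/h}$. Thus, for one input and fixed $A$, we have $\rho_*\sim\varsigma\sqrt{2/h}$ as $h\to\infty$, uniformly over the delay measures for which $(A,B)$ is stabilizable.
\end{theorem}

\begin{IEEEproof}
The first lower bound follows from \eqref{sg} and Glover's formula. For the other two bounds, put $\nu=1/(\varepsilon h)$ and $\Omega(s)=s/(s+\nu)$. We first show that, for any $\varepsilon\in(0,\frac13]$ and $\omega\ne0$,
\begin{equation}\label{wash}
(1+c(\omega))|\Omega(i\omega)|^2\le\frac{|\Omega(i\omega)|^2}{1-c(\omega)}\le1+\varepsilon.
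\end{equation}
The left inequality is clear. Let $x=|\omega|h$. We have $1/\sin^2x\ge1/x^2+1/3$: for $x<\pi$ the Laurent coefficients of $1/\sin^2x$ are nonnegative, and for $x\ge\pi$ the right side is below $1$. Hence $c\le(1+x^2/3)^{-1/2}$, and
\[
\frac1{1-c}\le1+\frac{3}{x^2}\Big(1+\sqrt{1+x^2/3}\Big)\le1+\frac6{x^2}+\frac{\sqrt3}{x}.
\]
The number $|\Omega(i\omega)|^{-2}=1+(\varepsilon x)^{-2}$ is at least $1+6/x^2$ and at least $2/(\varepsilon x)$. This proves \eqref{wash}.

For $G\in\mathcal G$ define
\[
G^\sharp=\Omega\,G\,(I+\nu A^{-1}).
\]
A direct calculation gives
\[
\Omega\,(I+\nu A^{-1})P=P+S,\qquad S(s)=\frac{\nu}{s+\nu}A^{-1}B,
\]
and $S$ is stable. Therefore the matrices
\[
G^\sharp,\qquad PG^\sharp,\qquad G^\sharp P=GP+GS,\qquad P+PG^\sharp P=(P+PGP)+PGS
\]
are stable, that is, $G^\sharp\in\mathcal G$. Also $\|I+\nu A^{-1}\|\le1+\varepsilon$.

By \eqref{wash} and \eqref{up}, the radius $\rho_2$ of any $G\in\mathcal G$ satisfies
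\[
\varsigma^{-2}\le\|G^\sharp\|_\infty^2\le(1+\varepsilon)^3\sup_\omega\,(1-c)\|G(i\omega)\|^2\le(1+\varepsilon)^3\frac{2}{h\rho_2^2}.
\]
This is the upper bound. If $r=1$, then by \eqref{low} and \eqref{wash} the radius $\rho_2^\sharp$ of $G^\sharp$ satisfies
\[
\frac{2}{h(\rho_2^\sharp)^2}\le\sup_\omega\,(1+c)\|G^\sharp(i\omega)\|^2\le(1+\varepsilon)^3\|G\|_\infty^2.
\]
Let $\|G\|_\infty$ tend to $1/\varsigma$.
\end{IEEEproof}

For one input the proof supplies an asymptotically optimal design: take Glover's $G$ and use the gain $G^\sharp(I+PG^\sharp)^{-1}$.

\subsection{Special case: one discrete delay}

Let the plant be $\dot x(t)=Ax(t)+B_1u(t-D)$ with $0\le D\le h$, so that $B=e^{-AD}B_1$.

\begin{corollary}\label{C2}
\begin{enumerate}
\item[(a)] Let the model differ from the plant only in its delay $\hat D\in[0,h]$, and let $A+BF$ be Hurwitz. Put $m_j=\max_{0\le t\le h}\|A^je^{-At}B_1\|$. The loop is exponentially stable if $(m_0+hm_1)|\hat D-D|<\rho_1$.
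\item[(b)] Let $D=h$, let $A$ have an eigenvalue with positive real part, and let $A+B_1F_1$ be Hurwitz. There are $C_1,C_2,h_0>0$, depending only on $A$, $B_1$ and $F_1$, such that for $h\ge h_0$
\[
\rho_2\ge\frac{C_1}{\sqrt h\,\|e^{Ah}\|}\ \text{ for }F=F_1e^{Ah},\qquad
\rho_2\le\frac{C_2}{\sqrt h\,\|e^{Ah}\|}\ \text{ for every stabilizing dynamic gain.}
\]
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
(a) Between $-D$ and $-\hat D$, one of $Q$, $\hat Q$ vanishes and $\|K\|\le m_0$. To the right of both points $\|K\|\le m_1|\hat D-D|$, and to the left of both $K=0$. So $\|K\|_1\le(m_0+hm_1)|\hat D-D|$, and Theorem \ref{T1} applies.

(b) Put $\mathcal R(s)=(sI-A)^{-1}$. For $F=F_1e^{Ah}$ we have $G=(I-F_1\mathcal RB_1)^{-1}F_1e^{Ah}$, and \eqref{sg} gives the lower bound.

For any stabilizing gain, the nominal response of $y$ to $y(0)$ has transfer matrix $\mathcal R+\mathcal RBG\mathcal R$, which is therefore analytic for $\re s>0$. Multiply it on the left by $e^{Ah}$. Then integrate over a fixed contour in $\re s>0$ that surrounds the eigenvalues of $A$ in that half-plane. With $\Pi$ the corresponding spectral projection,
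\[
e^{Ah}\Pi=-\frac1{2\pi i}\oint\mathcal R(s)B_1G(s)\mathcal R(s)\,ds.
\]
Take $\varepsilon=\frac13$ in \eqref{wash}, so that $\Omega=s/(s+3/h)$. With \eqref{up}, this gives $\|\Omega G\|_\infty^2\le8/(3h\rho_2^2)$. For large $h$ we have $|\Omega|\ge\frac12$ on the contour, so $\|e^{Ah}\Pi\|\le\mathrm{const}/(\sqrt h\,\rho_2)$ by the maximum principle. Finally, $\|e^{Ah}\|\le2\|e^{Ah}\Pi\|$ for large $h$, because $e^{Ah}(I-\Pi)$ grows at most polynomially.
\end{IEEEproof}

For $A=0$, $B_1=1$ and $F=-1$, part (a) and Corollary \ref{C1}(b) allow $|\hat D-D|<1$, however long the delay is. By \eqref{ponup}, the condition of \cite{Po} allows at most $(eh)^{-2}$. Part (a) is only sufficient, and the tests of \cite{MN,KK} are sharper when the delay is the only uncertain parameter. Part (b) shows that, against general kernel errors, the classical constant gain is optimal up to a factor independent of the delay.

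\section{Conclusions}

Ponomarev's sufficient condition has been replaced by the exact radius of time-invariant mismatch, for any number of inputs, any $L^p$ norm with $1\le p<\infty$, and any decay rate below the nominal one. Its model-centered version is computed from known data only.

For stabilizable unstable single-input plants without imaginary eigenvalues, the best $L^2$ radius over rational dynamic gains is asymptotic to $\varsigma\sqrt{2/h}$ for long delays. With several inputs, a factor $\sqrt2$ remains between our bounds for this optimum. Time-varying mismatch and state delays are not treated here.

\end{document}
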